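# Shifted Inner Product Similarity and an Elementary Proof of Its Approximation Capability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Okuno, Kim and Shimodaira that *shifted inner product similarity (SIPS)* with one-hidden-layer neural networks uniformly approximates every conditionally positive definite (CPD) similarity. The existing proof combines Mercer's theorem, the universal approximation theorem, and a lemma relating CPD and positive definite kernels. Our proof quotes none of them. It rests on one observation: a Bernstein polynomial of a CPD similarity is exactly a shifted inner product, and in exponential coordinates its features are linear combinations of the functions $\exp\langle w,x\rangle$, which one hidden layer approximates by staircases. The only tools are uniform continuity, Markov's inequality, and the factorization of one positive semidefinite matrix.

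## 1 INTRODUCTION

Graph embedding with neural networks (NNs) converts the data vector of each node to a feature vector, and scores a pair of nodes by comparing their feature vectors. The usual score is the inner product similarity (IPS), which approximates all positive definite (PD) similarities (Okuno et al., 2018) and no others. Okuno, Kim and Shimodaira (2019), extending Okuno and Shimodaira (2018), added a bias term for each node and called the model shifted IPS (SIPS). Their main result, Theorem 4.1 of that paper, states that SIPS approximates every conditionally PD (CPD) similarity. This class includes, for example, the negative Poincaré distance.

Their proof centers the CPD kernel to make it PD (Berg et al., 1984) and expands the result by Mercer's theorem. It then applies the universal approximation theorem (UAT; Cybenko, 1989) to the eigenfunctions and to the bias. We know of no published proof by another route. The weighted inner product model of Kim et al. (2019) inherits its guarantee from the same argument, and Altabaa and Lafferty (2024) also treat PD kernels by Mercer's theorem and the UAT.

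In this paper we sample the similarity on a finite grid and factorize the resulting matrix. The closest earlier argument is the treatment of *asymmetric* relations by Altabaa and Lafferty (2024), who also factorize a matrix of sampled values. They use two different feature maps and two layers of threshold units, and they obtain an almost-everywhere bound. For SIPS we need a single feature map, one hidden layer with a prescribed activation, and a bound at every point. We meet these requirements by averaging the sampled values with Bernstein weights in exponential coordinates.

The individual devices are classical. The averaging argument is due to Bernstein (1912), and it is an instance of the standard use of partitions of unity for finite-rank approximation. Centering a CPD matrix goes back to Schoenberg (1935), and it is the finite version of the centering used by Okuno et al. (2019). Passing through exponential or trigonometric ridge functions, followed by a one-dimensional approximation, is a known route to the UAT (Hornik et al., 1989; Pinkus, 1999; Ritter, 1999). Otten et al. (2026) study a different and harder question about Bernstein operators and PD kernels, in which the operator acts on the distance variable.

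This paper makes two contributions.

1. We combine these devices into a complete proof of the approximation theorem for SIPS, under its original hypotheses and without spectral theory of integral operators.
2. We derive the approximation theorems for the other three models of Okuno et al. (2019) in a few lines each. For their inner product difference model, we also remove an assumption on the kernel.

## 2 BACKGROUND

Data vectors lie in $\mathcal X=[-M,M]^p$ with $M>0$. Throughout, the activation $\sigma:\mathbb R\to\mathbb R$ is either the ReLU $\sigma(s)=\max\{0,s\}$ or a non-constant, continuous, bounded, non-decreasing function. It acts on vectors entrywise. We use the one-hidden-layer networks

$$
f_{\rm NN}(x)=A\,\sigma(Bx+c)\in\mathbb R^K,\qquad u_{\rm NN}(x)=\langle e,\sigma(Fx+o)\rangle\in\mathbb R, \tag{1}
$$

where $A\in\mathbb R^{K\times m_f}$, $B\in\mathbb R^{m_f\times p}$, $c\in\mathbb R^{m_f}$, $F\in\mathbb R^{m_u\times p}$ and $e,o\in\mathbb R^{m_u}$. The SIPS model is

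$$
\langle f_{\rm NN}(x),f_{\rm NN}(x')\rangle+u_{\rm NN}(x)+u_{\rm NN}(x'). \tag{2}
$$

Omitting the two bias terms gives IPS. Replacing their sum by a constant $-\gamma$ gives constantly-shifted IPS (C-SIPS). We write $\|\cdot\|_\infty$ for the supremum norm of a function.

## 3 CPD SIMILARITIES

Section 3.1 fixes the class of similarities. Section 3.2 states the approximation theorems and explains the idea of the proof. Section 3.3 compares this proof with the existing one.

### 3.1 CPD Kernels and Similarities

**Definition 3.1.** A *kernel* on $\mathcal Y^2$ is a continuous symmetric function $g:\mathcal Y^2\to\mathbb R$. It is *PD* if $\sum_{i,j}c_ic_j\,g(y_i,y_j)\ge0$ for all finite families $y_i\in\mathcal Y$, $c_i\in\mathbb R$. It is *CPD* if this inequality holds whenever $\sum_ic_i=0$.

**Definition 3.2.** A kernel $g_*$ on $\mathcal Y^2$ and a continuous map $f_*:\mathcal X\to\mathcal Y$ define the *similarity*

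$$
h(x,x'):=g_*(f_*(x),f_*(x')). \tag{3}
$$

Substituting $y_i=f_*(x_i)$ in Definition 3.1 shows that $h$ is a PD or CPD kernel on $\mathcal X^2$ whenever $g_*$ is one on $\mathcal Y^2$. The proofs use nothing else about $g_*$, $f_*$ or $\mathcal Y$.

### 3.2 Approximation Theorems

The following approximation theorem (AT) is Theorem 4.1 of Okuno et al. (2019).

**Theorem 3.1 (AT for SIPS).** Let $\mathcal Y\subset\mathbb R^{K^*}$ be compact, let $f_*:\mathcal X\to\mathcal Y$ be continuous, and let $g_*$ be a CPD kernel on $\mathcal Y^2$. Given $\varepsilon>0$, for all sufficiently large $K,m_f,m_u$ there are networks (1) with

$$
\Bigl|g_*(f_*(x),f_*(x'))-\bigl(\langle f_{\rm NN}(x),f_{\rm NN}(x')\rangle+u_{\rm NN}(x)+u_{\rm NN}(x')\bigr)\Bigr|<\varepsilon
$$

for all $x,x'\in\mathcal X$.

Supplement A.1 contains the whole proof. Let $H$ be the matrix of values of $h$ on a grid, and let $b(x)$ be the vector of Bernstein weights of $x$ on that grid. Then $b(x)^\top Hb(x')$ is uniformly close to $h(x,x')$. The weights sum to one, so $b(x)$ moves in a translate of the hyperplane $\sum_ic_i=0$. On that hyperplane, $H$ is positive semidefinite by the definition of CPD. The hyperplane therefore contributes an inner product, and the translation contributes the bias terms. Finally, we take the weights to be polynomials in $\exp x_1,\dots,\exp x_p$, so the hidden layer only has to approximate the univariate exponential function.

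The same construction gives Theorems 3.2 and 4.2 of Okuno et al. (2019), the first of which is due to Okuno et al. (2018).

**Theorem 3.2 (AT for IPS and C-SIPS).** In the setting of Theorem 3.1, let $h$ be given by (3).

(i) If $g_*$ is PD, then some network $f_{\rm NN}$ satisfies $|h(x,x')-\langle f_{\rm NN}(x),f_{\rm NN}(x')\rangle|<\varepsilon$ on $\mathcal X^2$.

(ii) For every $r>0$, some network $f_{\rm NN}$ satisfies

$$
\bigl|h(x,x')-\bigl(\langle f_{\rm NN}(x),f_{\rm NN}(x')\rangle-r^2\bigr)\bigr|<\varepsilon+\frac{9\|h\|_\infty^2}{4r^2}\qquad\text{on }\mathcal X^2.
$$

We prove this in Supplement A.2. Kernels that are not CPD are treated in Supplement B.

### 3.3 Comparison with the Existing Proof

Any proof of Theorem 3.1 also proves the UAT for these activations. Indeed, for a continuous $v:\mathcal X\to\mathbb R$, take $f_*=v$, $\mathcal Y=v(\mathcal X)$ and the CPD kernel $g_*(y,y')=y+y'$. With $x'$ fixed, (2) is a one-hidden-layer network in $x$, and it approximates $v(x)+v(x')$. The relevant question is thus how much a proof needs beyond the UAT.

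The existing proof needs centering and Mercer's theorem. The standard proof of Mercer's theorem uses compactness of an integral operator, the spectral theorem for compact operators, continuity of the eigenfunctions, positivity of the remainder kernels, and Dini's theorem. The UAT is then a second, separate approximation, applied to the eigenfunctions.

In our proof, Steps 1 and 3 are no more than an elementary proof of the UAT, with the Bernstein approximation applied to $h$ itself. Since that approximation has finite rank and remains CPD, it already does the work of Mercer's theorem. The only addition is Step 2, which centers and factorizes one finite matrix.

The construction uses $(n+1)^p$ output units for Bernstein degree $n$, and it is not designed to give small networks. We do not address the error rates that Okuno et al. (2019, Section 5) derive under additional smoothness assumptions.

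## 4 CONCLUSION

We proved the approximation theorem for SIPS from first principles. Bernstein averaging reduces a CPD similarity to a finite matrix, a factorization of that matrix gives the features and the bias, and a staircase realizes them with one hidden layer.

## References

Altabaa, A. and Lafferty, J. (2024). Approximation of relation functions and attention mechanisms. arXiv:2402.08856.

Berg, C., Christensen, J. P. R., and Ressel, P. (1984). *Harmonic Analysis on Semigroups*. Springer.

Bernstein, S. (1912). Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, 13:1–2.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2:303–314.

Hornik, K., Stinchcombe, M., and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, 2:359–366.

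Kim, G., Okuno, A., Fukui, K., and Shimodaira, H. (2019). Representation learning with weighted inner product for universal approximation of general similarities. In *IJCAI*. arXiv:1902.10409.

Okuno, A., Hada, T., and Shimodaira, H. (2018). A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. In *ICML*. arXiv:1802.04630.

Okuno, A., Kim, G., and Shimodaira, H. (2019). Graph embedding with shifted inner product similarity and its improved approximation capability. In *AISTATS*. arXiv:1810.03463.

Okuno, A. and Shimodaira, H. (2018). On representation power of neural network-based graph embedding and beyond. arXiv:1805.12332.

Otten, M., Nguyen, N., and Watts, T. W. (2026). Preservation of positive-definiteness by Bernstein operators on the circle. arXiv:2608.04836.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195.

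Ritter, G. (1999). Efficient estimation of neural weights by polynomial approximation. *IEEE Transactions on Information Theory*, 45(5):1541–1550.

Schoenberg, I. J. (1935). Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert". *Annals of Mathematics*, 36:724–732.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 3.1 (Approximation theorem for SIPS)

Let $h$ be the CPD kernel (3) on $\mathcal X^2$.

**Step 1: Averaging over a grid.** Define a homeomorphism $t:\mathcal X\to[0,1]^p$ by

$$
t_k(x):=\frac{\exp(x_k)-\exp(-M)}{\exp(M)-\exp(-M)},\qquad k=1,\dots,p.
$$

For $n\in\mathbb N$ and multi-indices $i,j\in\{0,\dots,n\}^p$, put

$$
z_i:=t^{-1}(i/n),\qquad H_{ij}:=h(z_i,z_j),\qquad b_i(x):=\prod_{k=1}^p\binom{n}{i_k}t_k(x)^{i_k}\bigl(1-t_k(x)\bigr)^{n-i_k}.
$$

The vector $b(x)=(b_i(x))_i$ is the joint law of $p$ independent binomial variables. Given $x,x'$, let $Z,Z'$ be independent with $P(Z=z_i)=b_i(x)$ and $P(Z'=z_j)=b_j(x')$. Then

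$$
h_n(x,x'):=b(x)^\top Hb(x')=E\,h(Z,Z').
$$

Each $t_k(Z)$ has mean $t_k(x)$ and variance at most $1/(4n)$, and likewise for $Z'$. Hence

$$
D:=\|t(Z)-t(x)\|_2^2+\|t(Z')-t(x')\|_2^2\qquad\text{satisfies}\qquad E\,D\le\frac{p}{2n}.
$$

The function $h(t^{-1}(\cdot),t^{-1}(\cdot))$ is uniformly continuous on $[0,1]^{2p}$. So there is $\delta>0$, independent of $n,x,x'$, such that $|h(Z,Z')-h(x,x')|\le\varepsilon/4$ whenever $D<\delta$. Markov's inequality gives

$$
|h_n(x,x')-h(x,x')|\le\frac\varepsilon4+2\|h\|_\infty P(D\ge\delta)\le\frac\varepsilon4+\frac{p\|h\|_\infty}{n\delta}.
$$

Fix $n$ so large that $\|h_n-h\|_\infty<\varepsilon/2$.

**Step 2: Factorizing the matrix.** Let $a:=b(0)$ and $J:=I-a\mathbf 1^\top$, where $\mathbf 1$ is the all-ones vector. Since $\mathbf 1^\top a=1$, the entries of every vector $Jv$ sum to zero. By the definition of CPD, the symmetric matrix $J^\top HJ$ is therefore positive semidefinite, so it equals $R^\top R$ for some square matrix $R$. Set

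$$
f(x):=R\,b(x),\qquad u(x):=a^\top Hb(x)-\tfrac12a^\top Ha .
$$

Since $Jb(x)=b(x)-a$, we obtain

$$
\langle f(x),f(x')\rangle=(b(x)-a)^\top H\,(b(x')-a)=h_n(x,x')-u(x)-u(x'). \tag{4}
$$

**Step 3: Passing to networks.** Let $V$ be the uniform closure on $\mathcal X$ of the linear span of the units $x\mapsto\sigma(\langle w,x\rangle+\beta)$, where $w\in\mathbb R^p$ and $\beta\in\mathbb R$. Taking $w=0$ and $\sigma(\beta)\ne0$ shows that $V$ contains the constants. We claim that every $b_i$ lies in $V$. As $b_i$ is a polynomial in $\exp x_1,\dots,\exp x_p$, it suffices to show that $\exp\langle w,\cdot\rangle\in V$ for each $w$.

Let $\rho(s):=\sigma(s+1)-\sigma(s)$ for the ReLU, and $\rho:=(\sigma-\inf\sigma)/(\sup\sigma-\inf\sigma)$ otherwise. In both cases $0\le\rho\le1$, $\rho(-\infty)=0$ and $\rho(+\infty)=1$. Moreover, $\rho$ composed with any affine function of $x$ lies in $V$.

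Given $\eta>0$, choose $N\in\mathbb N$ with $N\eta\ge\max_{x\in\mathcal X}\exp\langle w,x\rangle$, and put $s_l:=\log(l\eta)$ for $l=1,\dots,N$. For $x\in\mathcal X$ and $s=\langle w,x\rangle$, the staircase

$$
\eta\sum_{l=1}^N1_{\{s\ge s_l\}}=\eta\,\lfloor\exp(s)/\eta\rfloor
$$

is within $\eta$ of $\exp(s)$. Choose $d>0$ so that the intervals $(s_l-d,s_l+d)$ are disjoint. Then choose $\lambda>0$ so that $|\rho(\lambda\tau)-1_{\{\tau\ge0\}}|\le1/N$ whenever $|\tau|\ge d$. Now replace each indicator in the staircase by $\rho(\lambda(s-s_l))$. At most one index has $|s-s_l|<d$, and its term changes by at most $1$. Every other term changes by at most $1/N$. Therefore

$$
\Bigl|\exp\langle w,x\rangle-\eta\sum_{l=1}^N\rho\bigl(\lambda(\langle w,x\rangle-s_l)\bigr)\Bigr|\le3\eta\qquad(x\in\mathcal X).
$$

As $\eta$ is arbitrary, the claim follows.

Consequently, $u$ and all coordinates of $f$ lie in $V$. Pooling the hidden units used for the coordinates, we find for each $\theta>0$ networks (1) with $\|f_{\rm NN}(x)-f(x)\|_2\le\theta$ and $|u_{\rm NN}(x)-u(x)|\le\theta$ on $\mathcal X$. By (4) and the Cauchy–Schwarz inequality, the model (2) differs from $h_n$ by at most

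$$
\theta\Bigl(2\max_{x\in\mathcal X}\|f(x)\|_2+\theta+2\Bigr). \tag{5}
$$

For small $\theta$ this is less than $\varepsilon/2$, and then (2) differs from $h$ by less than $\varepsilon$ on $\mathcal X^2$. All larger values of $K,m_f,m_u$ are obtained by padding the parameters with zeros. $\square$

### A.2 Proof of Theorem 3.2 (Approximation theorem for IPS and C-SIPS)

(i) Here $H$ itself is positive semidefinite, say $H=R^\top R$. Thus $h_n(x,x')=\langle Rb(x),Rb(x')\rangle$, and Step 3 applies with $f=Rb$ and $u=u_{\rm NN}=0$.

(ii) Take $f,u$ from Step 2 and put $\tilde f:=(f,\ r+u/r)$. The coordinates of $\tilde f$ lie in $V$, and (4) gives

$$
\langle\tilde f(x),\tilde f(x')\rangle-r^2=h_n(x,x')+\frac{u(x)u(x')}{r^2}.
$$

Since $a$ and $b(x)$ are probability vectors, $|u(x)|\le\frac32\|h\|_\infty$. Approximating $\tilde f$ by a network as in (5) gives the stated bound. $\square$

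## B Non-CPD Similarities

Okuno et al. (2019, Theorem E.1) show that a difference of two IPS models, called inner product difference similarity (IPDS), approximates (3) provided that $g-g_*$ is PD for some PD kernel $g$. Kim et al. (2019) keep a condition of the same kind. Our argument does not need it.

**Theorem B.1 (AT for IPDS).** Let $h$ be the similarity (3) for an arbitrary kernel $g_*$. For every $\varepsilon>0$ there are vector-valued one-hidden-layer networks $f_{\rm NN}$ and $r_{\rm NN}$ with

$$
\bigl|h(x,x')-\bigl(\langle f_{\rm NN}(x),f_{\rm NN}(x')\rangle-\langle r_{\rm NN}(x),r_{\rm NN}(x')\rangle\bigr)\bigr|<\varepsilon\qquad\text{on }\mathcal X^2.
$$

*Proof.* Neither Step 1 nor the claim $b_i\in V$ in Step 3 uses the CPD property. Choose $\mu>0$ so that $H+\mu I$ is positive semidefinite, and write $H+\mu I=R^\top R$. Then

$$
h_n(x,x')=\langle Rb(x),Rb(x')\rangle-\langle\sqrt\mu\,b(x),\sqrt\mu\,b(x')\rangle .
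$$

Both feature maps have coordinates in $V$. As in (5), networks approximate each inner product within $\varepsilon/4$. Together with $\|h_n-h\|_\infty<\varepsilon/2$, this gives the bound. $\square$
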